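# Peak Age of Information Distribution for FCFS Tandems with Deterministic Nodes Ahead of a General Last Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A status update is often processed for a fixed time and then forwarded over a link with a random delay. The output of such a processor is not a Poisson process, so the known derivation of the Peak Age of Information (PAoI) distribution in infinite-buffer tandems requires the deterministic node to come last. We obtain the exact stationary PAoI distribution for a stable First Come First Serve (FCFS) tandem with Poisson updates, infinite buffers and independent service times. The tandem consists of any number of exponential nodes, then any number of deterministic nodes, and finally one node with an arbitrary service distribution. The main step extends Erlang's $M/D/1$ formula to the $M/D/1$ – $\cdot/G/1$ tandem, with coefficients given by explicit series. We also obtain the PAoI distribution for renewal updates, when there are no upstream exponential nodes and the last node is exponential.

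**Index Terms.** Peak Age of Information, edge computing, tandem queues, Spitzer's identity.

## I. Introduction

Monitoring and control applications depend on how recent their information is. The Age of Information (AoI) is the time since the generation of the newest update available at the receiver [2], and the PAoI is its value just before a reception [3]. A reliability requirement constrains a high percentile of the PAoI, so checking it requires the whole distribution.

Chiariotti, Vikhrova, Soret and Popovski [1] computed this distribution for an exponential link followed by one node, either deterministic or exponential. They note that their procedure extends to more exponential nodes, and they regard the problem as intractable when the deterministic node is not the last. This excludes two common designs: a sensor that compresses its readings before sending them, and an edge server that forwards its results to an actuator. In both, the last link receives bursts of equally spaced packets.

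We solve both cases by counting packets instead of measuring time. Place the busy periods of the deterministic node on the axis of its accumulated idle time. They form a compound Poisson process, independent of the random walk that accumulates the excess service time of the last node. Sampling this process at the ladder heights of the walk gives a single integer-valued random walk, to which Spitzer's identity applies.

For stable FCFS tandems with infinite buffers and independent service times, we prove the following results:

- With Poisson updates, the total waiting time in the $M/D/1$ – $\cdot/G/1$ tandem has an Erlang-type distribution function. For $D>0$ it is a finite sum at each point, with coefficients given by convergent series (Theorem 1).
- With Poisson updates, the PAoI distribution is explicit for $K\ge0$ exponential nodes, followed by $L\ge0$ deterministic nodes, followed by one general node (Theorem 2). This is the main result, and it contains both tandems of [1]. The system time and AoI distributions follow from it.
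- With renewal updates, the PAoI distribution is explicit for $L$ deterministic nodes followed by one exponential node (Theorem 3).

We do not solve tandems with two or more random nodes after a deterministic one.

Sec. II reviews earlier work and Sec. III sets up the model. Secs. IV, V and VI prove the three theorems. Sec. VII works out special cases, and Sec. VIII concludes.

## II. Related Work

Age distributions for single FCFS servers were derived in [4], together with a general relation between AoI, PAoI and system time. For infinite-buffer FCFS tandems, the closest work is [1]. The average AoI of two exponential queues is computed in [5], and longer exponential lines are bounded in [6], [7]. Other exact results concern preemptive or finite-buffer nodes [8]–[10].

Tandems with a constant first service time have a long history. Friedman [11] reduced consecutive deterministic nodes to the slowest one. Tembe and Wolff [12] showed that, of two nodes, a deterministic one is best placed first. Niu [13] bounded the mean waiting time at the second node. His conjecture on that mean was recently studied by Cao, Hu and Wang [14], whose treatment of the $M/D/1$ – $\cdot/M/1$ case also groups the departures by busy period. Harrison [15] solved the heavy-traffic diffusion limit for special parameter values.

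When the second node is exponential, the $M/G/1$ – $\cdot/M/1$ tandem has been analyzed through a boundary value problem for the queue lengths [16], and the joint sojourn times are studied in [17]. We know of no earlier exact waiting time or PAoI distribution for a deterministic node followed by a general one.

The idea of solving a two-queue model by factorizing an auxiliary process built from busy periods comes from Cohen and Boxma [18] and from Boxma and Ivanovs [19]. They treat coupled processors and fluid networks driven by processes with one-sided jumps. Here the walk of the last node has arbitrary two-sided steps, which is why its ladder points are needed. Lemma 4 below is an elementary two-packet relative of the determinantal formulas for particle systems and tandem queues [20], and we claim no novelty for it.

## III. System Model

Packet $i\in\mathbb Z$ is generated at time $g_i$, with $g_0=0$. The interarrival times $Y_i=g_i-g_{i-1}$ are i.i.d. copies of $Y$. Except in Sec. VI, $Y$ is exponential with rate $\lambda$. Each packet visits, in this order:

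1. $K\ge0$ exponential nodes with rates $\mu_1,\dots,\mu_K$;
2. $L\ge0$ nodes with constant service times $D_1,\dots,D_L$;
3. a last node with i.i.d. service times $S_i$, distributed as an arbitrary $S\ge0$.

All nodes are FCFS single servers with infinite buffers, and all interarrival and service times are independent. Put $D=\max_l D_l$ and $D_\Sigma=\sum_l D_l$, both zero if $L=0$. With Poisson updates, we assume the stability conditions

$$
\alpha_j:=\mu_j-\lambda>0,\qquad \rho:=\lambda D<1,\qquad \lambda\mathbb E[S]<1. \tag{1}
$$

The system is stationary: a node with arrival times $a_i$ and service times $s_i$ releases packet $i$ at time $\sup_{m\le i}(a_m+s_m+\dots+s_i)$. If $r_i$ is the reception time of packet $i$, the system time is $T=r_0-g_0$ and the PAoI is $\Delta=r_1-g_0$.

We write $P_X$ for the Cumulative Distribution Function (CDF) of $X$. We also write $X^*(s)=\mathbb E[e^{-sX}]$ and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$.

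### A. Classical results

**(F1) Burke and Reich [21], [22].** In a stationary $M/M/1$ queue with rates $\lambda<\mu$, the interdeparture times up to the departure of packet 0 are i.i.d. exponential with rate $\lambda$. They are independent of the system time of packet 0, which is exponential with rate $\mu-\lambda$.

**(F2) Busy periods [23].** Let $\Pi$ be a Poisson counting process with rate $\lambda$. The number of arrivals in an $M/D/1$ busy period started by work $x$ is $\min\{k\ge0:\Pi(x+kD)\le k\}$. As a function of $x$, this is a compound Poisson process with rate $\lambda$. Its jumps are distributed as the number $B$ of packets in an ordinary busy period. For $x>0$, it takes the value $k$ with probability

$$
\pi_k(x)=\frac{\lambda^k\,x\,(x+kD)^{k-1}}{k!}\,e^{-\lambda(x+kD)}. \tag{2}
$$

If $\lambda D<1$, then $\mathbb E[B]=1/(1-\lambda D)$. Otherwise $\mathbb E[B]=\infty$, and $B$ may be infinite.

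**(F3) Ladder points [24, Chs. XII, XVIII].** Let $(\eta_i,H_i)$ be the time and position of the $i$-th strict record of a random walk $U_n$ with $U_0=0$. Records that do not exist are omitted from all expectations. For $n\ge1$ and $x>0$,

$$
\sum_{i\ge1}\Pr(\eta_i=n,H_i\in dx)=\Pr(U_1>0,\dots,U_n>0,\ U_n\in dx), \tag{3}
$$

$$
\sum_{i\ge1}\frac1i\Pr(\eta_i=n,H_i\in dx)=\frac1n\Pr(U_n\in dx). \tag{4}
$$

**(F4) Spitzer [25].** Let $R_i$ be an integer-valued random walk with $R_0=0$, which may be killed (sent to $-\infty$) with a fixed probability at each step. Suppose that $M=\sup_{i\ge0}R_i$ is finite almost surely, and put $c_r=\sum_{i\ge1}\Pr(R_i=r)/i$. Then $\sum_{r\ge1}c_r<\infty$, and

$$
\mathbb E[z^M]=\exp\sum_{r\ge1}c_r(z^r-1),\qquad |z|\le1.
$$

### B. The components of the PAoI

Let $x_i$ be the time at which packet $i$ leaves node $K$, with $x_i=g_i$ if $K=0$. Iterating the departure formula gives

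$$
r_i=D_\Sigma+\sup_{m\le k\le i}\big(x_m+(k-m)D+S_k+\dots+S_i\big). \tag{5}
$$

Only the slowest deterministic node appears inside the supremum, since a maximizing path spends all its $k-m$ extra services there [11]. Define the following sums, all zero for $n=0$:

$$
\Sigma_n=\sum_{i=1}^nS_{-i},\qquad U_n=\Sigma_n-nD,\qquad \tilde U_n=\sum_{i=0}^{n-1}S_{-i}-nD,\qquad V_n=x_0-x_{-n}-nD.
$$

Then set

$$
W=\sup_{0\le j\le n}(U_j-V_n),\qquad Z=D+\sup_{n\ge0,\ 0\le j\le n+1}(\tilde U_j-V_n). \tag{6}
$$

Here $W$ is the total waiting time of packet 0 after node $K$. The variable $Z$ is the smallest gap $x_1-x_0$ that would let packet 1 cross those nodes without waiting.

**Lemma 1.** *Suppose that the updates are Poisson or that $K=0$. Then*

$$
T=x_0+W+D_\Sigma+S_0,\qquad \Delta=\max\{x_0+Z,\ x_1\}+D_\Sigma+S_1. \tag{7}
$$

*The sequence $V$ is a random walk with steps distributed as $Y-D$. The walk $V$, the pair $(x_0,x_1)$ and the sequence $(S_i)$ are independent. Moreover, $W$ is distributed as $(Z-Y)^+$, with $Y$ independent of $Z$.*

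*Proof.* Equation (7) is (5) for $i=0$ and $i=1$, where for $i=1$ we separate the term $m=1$. The independence claims are immediate for $K=0$.

For $K\ge1$, let $T_j$ be the system time of packet 0 at node $j$. Both $T_j$ and the past interdeparture times of node $j$ are functions of that node's past interarrival and service times. Applying (F1) node by node shows that $T_1,\dots,T_K$ and $V$ are independent, that $T_j$ is exponential with rate $\alpha_j$, and that $V$ has the stated law. All of these are independent of $Y_1$ and of the service times of packet 1. The pair $(x_0,x_1)$ is a function of $T_1,\dots,T_K$, of $Y_1$, and of the service times of packet 1 at the first $K$ nodes. This proves the independence claims.

Finally, (7) gives $r_1-x_1-D_\Sigma-S_1=(Z-(x_1-x_0))^+$. By stationarity, the left side is distributed as $W$ and $x_1-x_0$ is distributed as $Y$. ∎

### C. The past busy periods of the deterministic node

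By stability, $V_n\to\infty$. Let $n_0<n_1<\cdots$ be the indices $n\ge0$ such that $V_k>V_n$ for all $k>n$. Put

$$
N=n_0,\qquad Q=-V_{n_0},\qquad B_m=n_m-n_{m-1},\qquad I_m=V_{n_m}-V_{n_{m-1}}\quad(m\ge1).
$$

At a node with service time $D$ fed at the times $x_i$, packet 0 waits for a time $Q$ and has $N$ predecessors in its busy period. The $m$-th earlier busy period contains $B_m$ packets and is followed by an idle period of length $I_m$.

**Lemma 2.** *The pairs $(B_m,I_m)$ are independent copies of the first strict ladder point $(B,I)$ of $V$, and they are independent of $(N,Q)$. With $\beta=\Pr(V_n>0\ \text{for all } n\ge1)=1/\mathbb E[B]$,*

$$
\Pr(N=n,Q\in dq)=\beta\Pr(V_1\le0,\dots,V_n\le0,\ -V_n\in dq). \tag{8}
$$

*For Poisson updates, $B$ is as in (F2), $I$ is exponential with rate $\lambda$ and independent of $B$, and $\beta=1-\rho$.*

*Proof.* Prescribing $n_0,\dots,n_m$ imposes conditions on disjoint blocks of steps. Reverse the order of the steps inside each finite block. In the first block, all partial sums must then be nonpositive. In each of the next $m$ blocks, all partial sums must be nonpositive except the last, which must be positive. The condition on the remaining steps has probability $\beta$.

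This gives the product law, and summing (8) gives $\beta\,\mathbb E[B]=1$. For Poisson updates, $B$ is the first $n$ at which $n$ interarrival times add up to more than $nD$. The overshoot $I$ is exponential and independent of $B$ by lack of memory. ∎

## IV. Waiting Time Distribution for the $M/D/1$ – $\cdot/G/1$ Tandem

The updates in this section are Poisson. By Lemma 1, the laws of $W$ and $Z$ do not depend on $K$.

**Definition 1.** For $r\in\mathbb Z$, let

$$
c_r=\sum_{n\ge\max(1,-r)}\frac1n\,\mathbb E\big[\pi_{n+r}(U_n);\,U_n>0\big]. \tag{9}
$$

Define $b_0,b_1,\dots$ by

$$
b_0=(1-\rho)\exp\Big(-\sum_{r\ge0}c_r\Big),\qquad b_j=\frac1j\sum_{i=1}^j(1-i\,c_{-i})\,b_{j-i}. \tag{10}
$$

Let $e_m(x)=(-\lambda x)^me^{\lambda x}/m!$ for $x\ge0$, and $e_m(x)=0$ for $x<0$. Let $\mathcal A_n$ be the event that $\Sigma_i>iD$ for $i=1,\dots,n$, with $\mathcal A_0$ the sure event.

**Theorem 1.** *Assume Poisson updates and (1). The series in Definition 1 converge, and for $t\ge0$,*

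$$
P_W(t)=\sum_{j,n\ge0}b_j\,\mathbb E\big[e_{j+n}(t-jD-\Sigma_n);\,\mathcal A_n\big], \tag{11}
$$

$$
P_Z(t)=\sum_{\substack{j,n\ge0\\ j+n\ge1}}b_j\,\mathbb E\big[e_{j+n-1}(t-jD-\Sigma_n);\,\mathcal A_n\big]. \tag{12}
$$

*Both sums converge absolutely. If $D>0$, only the terms with $j+n\le t/D$ can be nonzero. Moreover, for $0<s<\lambda$ and $z_s=(1-s/\lambda)e^{sD}$,*

$$
W^*(s)=\frac{(1-\rho)s}{s-\lambda+\lambda e^{-sD}}\,\exp\sum_{r\ge1}c_r\,(z_s^{\,r}-1). \tag{13}
$$

The proof occupies the rest of this section.

### A. The auxiliary random walk

Define

$$
C(x)=\sum_{m\ge1}B_m\,\mathbf 1\{I_1+\dots+I_m<x\}.
$$

By Lemma 2 and (F2), $C$ is a compound Poisson process with marginal law (2). The three objects $C$, $(N,Q)$ and $U$ are independent. For $|z|\le1$ we have $\mathbb E[z^{C(x)}]=e^{-x\varphi(z)}$, where $\varphi(z)=\lambda(1-\mathbb E[z^B])$.

Let $(\eta_i,H_i)$ be the ladder points of $U$. For $|w|\le1$ and $\operatorname{Re}\theta\ge0$, put $\kappa(w,\theta)=1-\mathbb E[w^{\eta_1}e^{-\theta H_1}]$. Expanding a geometric series and using (3) gives, for $s>0$,

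$$
\frac1{\kappa(w,s)}=\sum_{n\ge0}w^n\,\mathbb E\big[e^{-sU_n};\mathcal A_n\big]. \tag{14}
$$

The coefficients are summable because $\mathbb E[e^{-sH_1}]<1$.

Put $R_0=0$ and $R_i=C(H_i)-\eta_i$, with $R_i=-\infty$ if the $i$-th ladder point does not exist. This is an integer-valued random walk, possibly killed. Let

$$
M'=\sup_{i\ge1}R_i,\qquad M=\max\{0,M'\},\qquad m(z)=\mathbb E[z^M],
$$

$$
h(w)=\Pr(M'\le0)-\sum_{j\ge0}\Pr(M'=-j)\,w^j.
$$

**Lemma 3.** *The variable $M$ is finite, the series in Definition 1 converge, and $m(z)=\exp\sum_{r\ge1}c_r(z^r-1)$. For $|z|=1$,*

$$
m(z)\,\kappa\big(1/z,\varphi(z)\big)=h(1/z). \tag{15}
$$

*Furthermore $b_j=(1-\rho)\Pr(M'<-j)$, so that $\sum_jb_jw^j=(1-\rho)h(w)/(1-w)$ for $|w|<1$.*

*Proof.* Conditioning on the ladder points and using (4) gives $\sum_i\Pr(R_i=r)/i=c_r$. By the strong law of large numbers and (1),

$$
\limsup_{n\to\infty}\frac{C(U_n^+)-n}{n}\le\frac{\lambda(\mathbb E[S]-D)^+}{1-\rho}-1<0.
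$$

Hence $R_i\to-\infty$, and (F4) gives $m(z)$. Also $\Pr(M'<0)>0$, since otherwise the walk would visit $[0,\infty)$ infinitely often.

One step of the walk has generating function $\mathbb E[z^{R_1};R_1>-\infty]=1-\kappa(1/z,\varphi(z))$. Moreover, $M'$ is the sum of the first step and an independent copy of $M$. The left side of (15) therefore equals $m(z)-\mathbb E[z^{M'};M'>-\infty]$. The positive powers of $z$ cancel, leaving $h(1/z)$. Taking partial sums of the coefficients of $h$ shows that

$$
\frac{h(w)}{1-w}=\sum_{j\ge0}\Pr(M'<-j)\,w^j.
$$

To compute $h$, kill the walk with an additional probability $1-q$ at each step, where $0<q<1$. The constants $c_r^{(q)}=\sum_iq^i\Pr(R_i=r)/i$ are summable over $r\in\mathbb Z$. On $|z|=1$,

$$
1-q\,\mathbb E[z^{R_1};R_1>-\infty]=\exp\Big(-\sum_{r\in\mathbb Z}c_r^{(q)}z^r\Big).
$$

Apply (F4) and the first-step argument above to this walk. Its function $h$ is

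$$
h^{(q)}(w)=\exp\Big(-\sum_{r\ge0}c_r^{(q)}-\sum_{j\ge1}c_{-j}^{(q)}w^j\Big),
$$

first on $|w|=1$ and hence in the unit disc.

Let $q\uparrow1$ with $0\le w<1$. The supremum $M'$ is attained at a finite index, so $h^{(q)}(w)\to h(w)$. The sums in the exponent converge monotonically. Their limits are finite because $h(w)\ge(1-w)\Pr(M'<0)>0$. Consequently,

$$
\frac{(1-\rho)h(w)}{1-w}=b_0\exp\sum_{j\ge1}\Big(\frac1j-c_{-j}\Big)w^j.
$$

Logarithmic differentiation shows that the coefficients of this series satisfy (10). ∎

### B. The transform of the waiting time

Fix $s\in(0,\lambda)\cup(2\lambda,\infty)$ and let $|z|=1$.

*The current busy period.* Put $a_n=\mathbb E[e^{sV_n};B>n]$. Integrating over the exponential interarrival time in step $n+1$ gives

$$
(\lambda-s)\,a_{n+1}=\lambda e^{-sD}a_n-\lambda\Pr(B=n+1).
$$

Multiply by $z^{n+1}$, sum over $n\ge0$, and use (8):

$$
\big(s-\lambda+\lambda ze^{-sD}\big)\,\mathbb E\big[z^Ne^{-sQ}\big]=(1-\rho)\big(s-\varphi(z)\big). \tag{16}
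$$

At $z=1$, this shows that $Q^*(s)$ is the first factor in (13).

*From time to packet counts.* Let $J_j=\inf_{n\ge j}V_n$, so that $W=\sup_j(U_j-J_j)\ge Q$. We have $J_j+Q=0$ for $j\le N$, and $J_j+Q=I_1+\dots+I_m$ for $n_{m-1}<j\le n_m$. For $x>0$, therefore, $J_j+Q<x$ holds exactly when $j\le N+C(x)$. It follows that, for $t\ge0$,

$$
W-Q>t\iff N+C(U_j-t)-j\ge0\ \text{ for some } j\text{ with }U_j>t.
$$

Take $t=\Theta$, an independent exponential variable with rate $s$. Let $\nu=\min\{j:U_j>\Theta\}$ and $O=U_\nu-\Theta$. Since $C$ is nondecreasing, only $\nu$ and the later ladder epochs need to be checked.

By the strong Markov property of $U$ and the independent increments of $C$, the maximum of $C(U_j-\Theta)-j$ over these epochs is $C(O)-\nu+\tilde M$. Here $\tilde M$ is a copy of $M$, independent of $(N,Q,\nu,C(O))$. Thus

$$
Q^*(s)-W^*(s)=\mathbb E\big[e^{-sQ};\,W-Q>\Theta\big]=\mathbb E\big[e^{-sQ};\,\nu<\infty,\ N+C(O)-\nu+\tilde M\ge0\big].
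$$

For an absolutely convergent Laurent series on $|z|=1$, let $[\,\cdot\,]_+$ denote the sum of the coefficients of its nonnegative powers. By independence, the last display becomes

$$
Q^*(s)-W^*(s)=\Big[\mathbb E\big[z^Ne^{-sQ}\big]\ \mathbb E\big[z^{-\nu}e^{-\varphi(z)O};\nu<\infty\big]\ m(z)\Big]_+. \tag{17}
$$

*The first passage.* Split according to the number $i$ of ladder heights that do not exceed $\Theta$. Lack of memory gives

$$
\mathbb E\big[w^\nu e^{-\theta O};\nu<\infty\big]=\sum_{i\ge0}\big(1-\kappa(w,s)\big)^i\;\mathbb E\Big[w^{\eta_1}\int_0^{H_1}se^{-sy-\theta(H_1-y)}\,dy\Big].
$$

Evaluating the integral yields the Pecherskii–Rogozin identity [26]:

$$
(s-\theta)\,\mathbb E\big[w^\nu e^{-\theta O};\nu<\infty\big]=s\Big(1-\frac{\kappa(w,\theta)}{\kappa(w,s)}\Big). \tag{18}
$$

Use (18) with $w=1/z$ and $\theta=\varphi(z)$. Its factor $s-\varphi(z)$ is exactly the one supplied by (16). Together with (15), this turns (17) into

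$$
Q^*(s)-W^*(s)=(1-\rho)s\left[\frac{m(z)-\psi(1/z)}{s-\lambda+\lambda ze^{-sD}}\right]_+,\qquad \psi(w)=\frac{h(w)}{\kappa(w,s)}. \tag{19}
$$

By (14), $\psi(w)=\sum_{k\ge0}\psi_kw^k$ has absolutely summable coefficients.

### C. Extraction of the coefficients and inversion

First let $0<s<\lambda$. Then $0<z_s<1$, and

$$
\frac1{s-\lambda+\lambda ze^{-sD}}=\frac{e^{sD}}{\lambda}\sum_{i\ge0}z_s^{\,i}\,z^{-i-1}
$$

contains only negative powers of $z$. The term with $\psi$ contributes nothing to (19). The other term gives

$$
Q^*(s)-W^*(s)=\frac{(1-\rho)se^{sD}}{\lambda}\cdot\frac{1-m(z_s)}{1-z_s}=Q^*(s)\big(1-m(z_s)\big).
$$

With Lemma 3, this proves (13).

Now let $s>2\lambda$, and put $w_s=-\lambda e^{-sD}/(s-\lambda)$, so that $|w_s|<1$. The denominator in (19) equals $(s-\lambda)(1-zw_s)$, and

$$
\Big[\frac{m(z)}{1-zw_s}\Big]_+=\frac1{1-w_s},\qquad \Big[\frac{\psi(1/z)}{1-zw_s}\Big]_+=\sum_{k\ge0}\psi_k\sum_{i\ge k}w_s^i=\frac{\psi(w_s)}{1-w_s}.
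$$

The first of these contributes exactly $Q^*(s)$ to (19). Lemma 3 and (14) then give

$$
\frac{W^*(s)}s=\frac{\sum_jb_jw_s^j}{(s-\lambda)\,\kappa(w_s,s)}=\sum_{j,n\ge0}b_j\,\frac{(-\lambda)^{j+n}}{(s-\lambda)^{j+n+1}}\,\mathbb E\big[e^{-s(jD+\Sigma_n)};\mathcal A_n\big]. \tag{20}
$$

The left side is the Laplace transform of $P_W$, and $e_m$ has Laplace transform $(-\lambda)^m/(s-\lambda)^{m+1}$. Since $0\le b_j\le1$ and $\lambda/(s-\lambda)<1$, the series in (11) can be transformed term by term, and its transform is (20). That series converges absolutely and locally uniformly, so it is right-continuous. Uniqueness of Laplace transforms proves (11) for every $t\ge0$. In particular, $\Pr(W=0)=b_0$.

By Lemma 1, $W$ is distributed as $(Z-Y)^+$. Hence

$$
(\lambda-s)W^*(s)=\lambda Z^*(s)-sZ^*(\lambda),\qquad Z^*(\lambda)=\Pr(W=0)=b_0.
$$

Thus $Z^*(s)/s$ is obtained from (20) by deleting the term $j=n=0$ and multiplying by $-(s-\lambda)/\lambda$. The same inversion proves (12).

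Finally, $\Sigma_n\ge nD$ on $\mathcal A_n$, so the terms with $(j+n)D>t$ vanish. This completes the proof of Theorem 1. ∎

## V. PAoI Distribution for the $(M/M/1)^K$ – $(\cdot/D/1)^L$ – $\cdot/G/1$ Tandem

It remains to find the joint law of $x_0$ and $x_1$ in (7). For $1\le j\le K$, let $f_j$ be the density of a sum of independent exponential variables with rates $\mu_1,\dots,\mu_j$. Put

$$
G_0(v)=1-e^{-\lambda v},\qquad G_j(v)=\int_0^vf_j(u)\,G_0(v-u)\,du,\qquad \gamma_j=\prod_{i=1}^j\frac{\alpha_i}{\mu_i}.
$$

**Lemma 4.** *Let $X_j$ and $X_j'$ be the departure times of packets 0 and 1 from node $j$, where $1\le j\le K$. For $0<u\le v$,*

$$
\Pr(X_j\in du,\ X_j'\le v)=\gamma_j\,e^{\lambda u}\big[f_j(u)G_j(v)-G_j(u)f_j(v)\big]\,du. \tag{21}
$$

*Proof.* Set $X_0=0$ and $X_0'=Y_1$. By the proof of Lemma 1, $X_j=X_{j-1}+T_j$, where $T_j$ is exponential with rate $\alpha_j$ and independent of $(X_{j-1},X'_{j-1})$. The time $X_j'$ is $\max\{X_j,X'_{j-1}\}$ plus an independent exponential service time with rate $\mu_j$.

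We use induction on $j$. The identity

$$
\alpha_je^{-\alpha_j(u-x)}e^{\lambda x}=\frac{\alpha_j}{\mu_j}\,e^{\lambda u}\,\mu_je^{-\mu_j(u-x)}
$$

and the induction hypothesis give, for $y\ge u$,

$$
\Pr\big(X_j\in du,\ \max\{X_j,X'_{j-1}\}\le y\big)=\gamma_je^{\lambda u}\big[f_j(u)G_{j-1}(y)-G_j(u)f_{j-1}(y)\big]\,du.
$$

For $j=1$ this holds directly, with the convention $f_0(y)=0$ for $y>0$.

Now integrate against $\mu_je^{-\mu_j(v-y)}\,dy$ over $[u,v]$. This replaces $G_{j-1}(y)$ by $G_j(v)-e^{-\mu_j(v-u)}G_j(u)$, and $f_{j-1}(y)$ by $f_j(v)-e^{-\mu_j(v-u)}f_j(u)$. The two terms containing $f_j(u)G_j(u)$ cancel, which leaves (21). ∎

**Theorem 2.** *Consider Poisson updates through $K\ge0$ exponential nodes, then $L\ge0$ deterministic nodes, then one node with arbitrary service time $S$, and assume (1). The CDF of the PAoI is*

$$
P_\Delta(\tau)=\mathbb E\big[\Phi(\tau-D_\Sigma-S)\big], \tag{22}
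$$

*where $\Phi(v)=0$ for $v<0$. For $v\ge0$, with $P_Z$ given by (12),*

$$
\Phi(v)=\begin{cases}(1-e^{-\lambda v})\,P_Z(v), & K=0,\\[6pt] \displaystyle\gamma_K\int_0^ve^{\lambda u}\big[f_K(u)G_K(v)-G_K(u)f_K(v)\big]\,P_Z(v-u)\,du, & K\ge1.\end{cases} \tag{23}
$$

*Proof.* By Lemma 1, (22) holds with $\Phi(v)=\Pr(x_0+Z\le v,\ x_1\le v)$, and $Z$ is independent of $(x_0,x_1)$. For $K=0$, we have $x_0=0$ and $x_1=Y_1$. For $K\ge1$, condition on $x_0=u$ and apply Lemma 4. ∎

**Corollary 2.1.** *Under the same assumptions, $T$ is the sum of the constant $D_\Sigma$ and the following independent variables: $K$ exponentials with rates $\alpha_j$, the variable $W$ with CDF (11), and $S$. The time-stationary AoI has density $\lambda(P_T(t)-P_\Delta(t))$. The mean PAoI, which may be infinite, is*

$$
\mathbb E[\Delta]=\frac1\lambda+\sum_{j=1}^K\frac1{\alpha_j}+D_\Sigma+\mathbb E[S]+\frac{\lambda D^2}{2(1-\rho)}+\frac{1-\rho}{\lambda}\sum_{r\ge1}r\,c_r. \tag{24}
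$$

*Proof.* The first claim follows from Lemma 1. Between two receptions, the age grows linearly from $T$ to $\Delta$. Its density is therefore $\lambda\Pr(T\le t<\Delta)$, which is the relation of [4]. For (24), use $\mathbb E[\Delta]=1/\lambda+\mathbb E[T]$ and take the right derivative of (13) at $s=0$, where $1-z_s\sim s(1-\rho)/\lambda$. ∎

## VI. PAoI Distribution for the $GI/D/1$ – $\cdot/M/1$ Tandem

If the last node is exponential, the two walks can exchange roles, and the updates need not be Poisson. Let $K=0$, let $S$ be exponential with rate $\mu$, and let $Y$ have any distribution with

$$
\max\{D,1/\mu\}<\mathbb E[Y]<\infty. \tag{25}
$$

Let $\hat\pi_k$ be (2) with $\mu$ in place of $\lambda$, and set $\hat\pi_k(0)=\mathbf 1\{k=0\}$. For $r\ge1$, define

$$
\hat c_r=\sum_{n\ge r}\frac1n\,\mathbb E\big[\hat\pi_{n-r}(V_n);\,V_n>0\big].
$$

The constant of Lemma 2 is $\beta=\exp(-\sum_{n\ge1}\Pr(V_n\le0)/n)$ [24, Ch. XII].

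**Theorem 3.** *Consider renewal updates through $L\ge0$ deterministic nodes and then one exponential node, and assume (25). Then $\exp\sum_{r\ge1}\hat c_r(z^r-1)$ is the generating function of a finite random variable $\hat M$. We have $P_Z(t)=0$ for $t<D$, and for $t\ge D$,*

$$
P_Z(t)=\beta\sum_{n\ge0}\mathbb E\Big[1-\sum_{k\ge0}\hat\pi_k(t+V_n)\Pr(\hat M\ge k-n);\ V_1,\dots,V_n\le0,\ t+V_n\ge D\Big]. \tag{26}
$$

*The CDF of the PAoI is*

$$
P_\Delta(\tau)=\mathbb E\big[P_Y(\tau-D_\Sigma-S)\,P_Z(\tau-D_\Sigma-S)\big].
$$

*Proof.* The last formula follows from Lemma 1.

The partial sums of $S_0,S_{-1},\dots$ form a Poisson process $\hat\Pi$ with rate $\mu$. Let $\hat C(y)=\min\{k\ge0:\hat\Pi(y+kD)\le k\}$. By (F2), $\hat C$ is a compound Poisson process with possibly infinite jumps and marginal law $\hat\pi_k$. It is independent of $V$.

The inequality $\tilde U_{k+1}\le y-D$ is equivalent to $\hat\Pi(y+kD)>k$. By (6), therefore, $Z\le t$ holds exactly when

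$$
t+V_n\ge D\quad\text{and}\quad \hat C(t+V_n)>n\qquad\text{for all }n\ge0.
$$

For $n_{m-1}<n\le n_m$, with $n_{-1}=-1$, we have $V_n\ge V_{n_m}$. The condition at $n_m$ thus implies the condition at $n$. Hence $Z\le t$ if and only if $t-Q\ge D$ and

$$
\hat C(t-Q+I_1+\dots+I_m)>N+B_1+\dots+B_m\qquad\text{for all }m\ge0.
$$

Consider the walk whose $m$-th step is $B_m$ minus the sum of the jumps of $\hat C$ over the $m$-th of these consecutive intervals, which has length $I_m$. By Lemma 2, its steps are i.i.d. and independent of $(N,Q,\hat C(t-Q))$.

Wald's identity gives $\mathbb E[I]=(\mathbb E[Y]-D)\,\mathbb E[B]$. If $\mu D<1$, the mean step is therefore $\mathbb E[B]\,(1-\mu\mathbb E[Y])/(1-\mu D)<0$. If $\mu D\ge1$, the mean step is $-\infty$. In both cases the supremum $\hat M$ of the walk is finite. Applying (4) to $V$ and then (F4) gives its generating function.

We conclude that

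$$
P_Z(t)=\Pr\big(t-Q\ge D,\ \hat C(t-Q)>N+\hat M\big).
$$

Conditioning on $(N,Q)$ and using (8) gives (26). ∎

## VII. Special Cases and Design Considerations

All the results below are analytical and assume Poisson updates.

### A. Known cases

If $S\le D$ almost surely, every $c_r$ vanishes and $b_j=1-\rho$. Equation (11) becomes Erlang's formula [27],

$$
P_W(t)=(1-\rho)\sum_{j\ge0}e_j(t-jD),
$$

and $P_Z(t)=P_W(t-D)$. With $K=L=1$ and $S=0$, Theorem 2 gives the $M/M/1$ – $M/D/1$ tandem of [1] as a single integral.

If $S>D$ almost surely, the steps of $R$ are at least $-1$, so $b_j=0$ for $j\ge1$. The ballot theorem [23] gives $\Pr(M'<0)=-\mathbb E[R_1]$, and hence $b_0=1-\lambda\mathbb E[S]$. Equation (20) then reduces to the Pollaczek–Khinchine formula. With $K=1$, $L=0$ and exponential $S$, Theorem 2 gives the $M/M/1$ – $M/M/1$ tandem of [1], with no exceptional values of the rates.

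The new regime is the one in which $S$ falls on both sides of $D$.

### B. Processing followed by an exponential link

Let $D>0$ and let $S$ be exponential with rate $\mu$. For $n\ge1$ and $y>nD$,

$$
\Pr(\Sigma_n\in dy,\ \mathcal A_n)=\mu^ne^{-\mu y}\,v_n(y)\,dy,\qquad v_n(y)=\frac{y^{n-2}\big(y-(n-1)D\big)}{(n-1)!}.
$$

This follows by induction from $v_1=1$ and $v_{n+1}(y)=\int_{nD}^yv_n(u)\,du$. Therefore

$$
P_Z(t)=\sum_{1\le j\le t/D}b_j\,e_{j-1}(t-jD)+\sum_{\substack{j\ge0,\ n\ge1\\ j+n\le t/D}}b_j\,\mu^n\int_{nD}^{t-jD}e_{j+n-1}(t-jD-y)\,e^{-\mu y}\,v_n(y)\,dy.
$$

Every integral here and in (9) is of a polynomial times an exponential.

For $K=0$ and $L=1$, compare this tandem with the opposite order, studied in [1]. By (24), processing before transmitting lowers the mean PAoI by exactly

$$
\frac{\lambda}{\mu(\mu-\lambda)}-\frac{1-\rho}{\lambda}\sum_{r\ge1}r\,c_r.
$$

Tembe and Wolff's theorem [12] shows that this gain is nonnegative, and the formula gives its size.

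### C. Truncating the series

Suppose that $S$ has a finite exponential moment. By (1), we can choose $\theta>0$ so small that

$$
(\lambda+\theta)D<1,\qquad z:=(1+\theta/\lambda)e^{-\theta D}>1,\qquad \delta:=\frac{\lambda\,\mathbb E[e^{\theta S}]}{\lambda+\theta}<1.
$$

The quantity $z^ke^{-\theta x}\pi_k(x)$ is (2) with $\lambda+\theta$ in place of $\lambda$, so it is at most 1. Hence the $n$-th term of $c_r$ is at most $z^{-r}\delta^n/n$. The series that define the coefficients then converge geometrically, with an explicit error bound.

## VIII. Conclusions and Future Work

For Poisson updates, we found the PAoI distribution of a stable FCFS tandem in which exponential nodes precede deterministic nodes and one general node comes last. This removes the requirement in [1] that the deterministic node be last, and it allows an arbitrary service distribution at the last node. For renewal updates, we solved the case of deterministic nodes followed by one exponential node.

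The argument needs a constant service time ahead of the last node, which makes the two walks independent. It also needs exponential steps in one of the walks, which turns its ladder structure into a compound Poisson process. It therefore does not cover the $GI/D/1$ – $\cdot/G/1$ tandem with both distributions general, or several random nodes after a deterministic one. These cases and multiple sources are left open.
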